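# Mediation Analysis Without Moment Conditions: Finite-Sample Inference When the Distribution of Effects Does Not Depend on Baseline Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a trial randomizes a treatment but not a mediator, the mediator's effect can be estimated by using covariate-by-assignment interactions as instruments. Small (2011) justified this estimator when effects vary across subjects. To obtain standard errors, he added the assumption that the joint distribution of the direct and mediator effects does not depend on the covariates. We ask what this assumption is worth for inference. If only the mean effects are free of the covariates, every valid confidence set for the mediator effect has infinite expected length. Under the distributional assumption, with independent subjects and a known assignment probability, we construct a confidence set that is valid at every sample size. It needs no condition on instrument strength or on the tails of the outcome and the direct effects. It covers the mediator effect when that effect is constant. For a binary mediator whose effect varies, but is independent of the mediator's value given treatment and covariates, it covers a Huber center of the individual effects. We then study its length for a binary mediator and a relevant instrument. With bounded covariates and more than two moments, one tuning agrees to first order with the two stage least squares interval. Another attains the minimax length $N^{1/p-1}$ for outcomes with a bounded $p$th moment, for all $1<p\le 2$ at once. In a two-stratum design with Cauchy outcomes, a constant mediator effect is identified only up to an interval, and the set is asymptotically no larger than that interval.

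Keywords: Mediation Analysis, Instrumental Variables, Finite-Sample Inference, Joint Mixability.

## 1. Introduction

A randomized trial can show that a treatment works while leaving open why it works. In the PROSPECT study (Bruce et al., 2004), a depression specialist improved the outcomes of elderly primary care patients, and investigators wanted to know how much of the gain came from antidepressant use. Antidepressant use was not randomized, so its association with the outcome may be confounded.

Ten Have et al. (2007), Dunn and Bentall (2007) and Albert (2008) addressed such confounding by using interactions between baseline covariates and assignment as instrumental variables (IVs). Small (2011) let the direct and mediator effects differ between subjects. His consistency result requires that the *means* of these effects do not depend on the covariates. When he turns to standard errors, he introduces a stronger assumption, (AA-1), that their *distribution* does not depend on the covariates.

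To our knowledge, it has not been asked what (AA-1) makes possible. One might expect very little. The IV estimand is a ratio of contrasts of means, and Bahadur and Savage (1956) showed that a mean has no informative confidence interval unless the tails are restricted in advance. Existing finite-sample methods avoid this obstacle in ways that do not apply here:

- The randomization intervals of Imbens and Rosenbaum (2005) assume constant effects. Aronow, Chang and Lopatto (2024) extend them to heterogeneous effects, where the guarantee becomes asymptotic and uses a fourth-moment bound.
- The tests of Ding, Feller and Miratrix (2016) concern hypotheses under which effects are constant overall or within strata. Caughey et al. (2023) allow arbitrary heterogeneity, but study quantiles of the effect of the randomized treatment itself.
- The efficient intervals of Romano and Wolf (2000) and Ming et al. (2026) need known bounds on the data.

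Cheng, Hu and Huang (2026) analyze winsorized estimators of a difference-in-differences of means, a target to which the Bahadur–Savage theorem still applies.

We make two contributions. First, we show that (AA-1) removes the Bahadur–Savage obstacle, while the assumption on means does not. We give a confidence set for a constant mediator effect that is valid in finite samples, however heavy-tailed the baseline outcomes and direct effects are and however they are confounded with the mediator. For a binary mediator that is not selected on its effect, the mediator effects may vary too, and the set then covers a Huber center of their distribution. Second, for a binary mediator and a relevant instrument, we show that this guarantee has no first-order cost under standard regularity conditions, and that the set can adapt to unknown heavy tails at the minimax rate.

The method winsorizes each residual farther out on one side than on the other. Such functions appear in the risk bounds of Embrechts and Puccetti (2006), and Puccetti et al. (2019) use them to study random variables with a constant sum. Part (a) of our Lemma 1 is a form of their device, and our lower bounds use two results of the latter paper. The connection with (AA-1), the inequality for varying mediator effects and the resulting inference are what we add.

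Sections 2 and 3 give the notation and the model. Section 4 reviews two stage least squares and shows what cannot be done. Section 5 constructs the confidence set and studies its length. Section 6 gives a sensitivity analysis, and Section 7 discusses limitations.

## 2. Setup and Notation

We observe $N$ iid subjects. Subject $i$ has baseline covariates $\mathbf X_i$, potential mediators $M_i^{(r)}$ and potential outcomes $Y_i^{(r,m)}$. The assignment $R_i\in\{0,1\}$ is independent of all of these, and $q=P(R_i=1)\in(0,1)$ is known. The data are $\mathbf X_i$, $R_i$, $M_i=M_i^{(R_i)}$ and $Y_i=Y_i^{(R_i,M_i)}$. Write
$$D_i=M_i^{(1)}-M_i^{(0)},\qquad \delta(\mathbf x)=E(D_i\mid \mathbf X_i=\mathbf x).$$
We do not assume that $D_i\ge0$.

Let $[x]_l^u=\min\{\max(x,l),u\}$ denote $x$ winsorized to $[l,u]$, and let $\Phi$ be the standard normal distribution function. Fix $\alpha\in(0,1)$. A confidence set is *valid* under given assumptions if its coverage is at least $1-\alpha$ for every distribution satisfying them.

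## 3. Model

We use the random coefficient model of Small (2011),
$$Y_i^{(r,m)}=Y_i^{(0,0)}+\theta_{R_i}r+\theta_{M_i}m, \tag{1}$$
and write $\theta_M=E(\theta_{M_i})$ when this mean exists. We keep his labels for the following assumptions.

- **(IV-A1)** $\mathrm{Cov}(\mathbf X,\delta(\mathbf X))\ne\mathbf 0$. Under randomization, this says that $R\mathbf X$ enters the linear first stage.
- **(IV-A2)** $E(\theta_{R_i}\mid\mathbf X_i)$ and $E(\theta_{M_i}\mid\mathbf X_i)$ are constant.
- **(IV-A3)** $M_i$ and $\theta_{M_i}$ are independent given $(R_i,\mathbf X_i)$.
- **(AA-1)** The pair $(\theta_{R_i},\theta_{M_i})$ is independent of $\mathbf X_i$.

We treat two cases, each with its own constant $\kappa$.

- **Case C.** (AA-1) holds and $\theta_{M_i}=\theta_M$ for all subjects. The mediator is any real variable. Set $\kappa=3$.
- **Case B.** (AA-1) and (IV-A3) hold and the mediator takes values in $\{0,1\}$. The distribution of $\theta_{M_i}$ is arbitrary. Set $\kappa=11$.

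In both cases $Y_i^{(0,0)}$ and $\theta_{R_i}$ need have no moments, and they may depend on each other and on the potential mediators.

Given $K>0$, put $K_b=K+|b|$. We call $b$ a *center* of the mediator effects if
$$H(b):=E\,[\theta_{M_i}-b]_{-4K_b}^{4K_b}=0. \tag{2}$$
Thus $b$ is a Huber (1964) location of the individual effects, with radius $4K_b$. The radius grows with $|b|$ so that our tests will have power against distant values. A center exists because $H$ is continuous and $H(b)/b\to-1$ as $|b|\to\infty$.

In Case C the only center is $\theta_M$. A point of symmetry of the distribution of $\theta_{M_i}$ is a center for every $K$. If $\theta_M$ exists, every center satisfies
$$|b-\theta_M|=|E(\theta_{M_i}-b)-H(b)|\le E(|\theta_{M_i}-b|-4K_b)_+\le E(|\theta_{M_i}|-4K)_+ . \tag{3}$$

## 4. Review of the Two Stage Least Squares Approach

The two stage least squares estimate $\hat\theta_M$ uses regressors $(1,\mathbf X,R,M)$ and instruments $(1,\mathbf X,R,R\mathbf X)$. Small (2011) proves consistency under (IV-A1)–(IV-A3) and a linear model for $E(Y^{(0,0)}\mid\mathbf X)$. He states that (AA-1), together with constant variance of $Y^{(0,0)}$ given $\mathbf X$, makes the errors homoskedastic. This is not true in general. Take $X$ binary, $M=RX$ and $\theta_{R_i}=0$, with $Y_i^{(0,0)}$ and $\theta_{M_i}$ standard normal and independent of each other and of $X$. The error variance is then $1+RX$.

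Sandwich standard errors, which he also discusses, give correct limiting coverage at each fixed regular distribution. The next result, which uses the argument of Bahadur and Savage (1956), shows that no informative interval is valid in finite samples under the assumptions used for consistency.

**Proposition 1.** Let the mediator be binary.

(a) Suppose $\mathcal C$ is valid for $\theta_M$ under (IV-A1)–(IV-A3), linear $E(Y^{(0,0)}\mid \mathbf X)$ and a constant mediator effect. Let $P$ be any distribution of the trial data with $E|Y|<\infty$ that satisfies (IV-A1). Then $P(b\in\mathcal C)\ge1-\alpha$ for every real $b$, so $\mathcal C$ has infinite expected length.

(b) Suppose $\mathcal C$ is valid for the mean $\theta_M$ over all Case B models with $E|\theta_{M_i}|<\infty$. Then the same conclusion holds at each such model.

**Proof.** Let $\xi_i$ be independent Bernoulli$(\zeta)$ variables, independent of everything else.

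(a) Given $\mathbf X_i$, draw $(\tilde Y_i^{(r)},M_i^{(r)})$ from the distribution of $(Y,M)$ given $R=r$ and $\mathbf X=\mathbf X_i$, independently for $r=0,1$. Put $U_i=\tilde Y_i^{(0)}-bM_i^{(0)}$ and $T_i=\tilde Y_i^{(1)}-bM_i^{(1)}-U_i$. Define
$$Y_i^{(0,0)}=U_i-\frac{\xi_i}{\zeta}E(U_i\mid\mathbf X_i),\qquad \theta_{R_i}=T_i-\frac{\xi_i}{\zeta}E(T_i\mid\mathbf X_i),\qquad\theta_{M_i}=b.$$
The first two variables have conditional mean zero given $\mathbf X_i$, so the model satisfies all the assumptions. Its data coincide with a sample from $P$ unless some $\xi_i=1$. Hence $P(b\in\mathcal C)\ge1-\alpha-N\zeta$. Let $\zeta\to0$. Integrating over $b$ gives the claim about length.

(b) Replace $\theta_{M_i}$ by $\theta_{M_i}+\xi_i(b-\theta_M)/\zeta$. This preserves (AA-1) and (IV-A3) and moves the mean to $b$. Conclude as in (a). $\Box$

Part (a) shows that (IV-A2) is not enough. Part (b) is the reason that the target in Case B is a center.

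## 5. Asymmetric Winsorization Approach

Winsorizing the outcome changes its scale and can invalidate the instrument. Under (AA-1), however, we could safely winsorize the individual *effects* if we could see them. The following lemma bounds winsorized effects by a sum of two terms, each observable in one arm of the trial. For $k>0$ define
$$\psi_k(u)=[u]_{-\kappa k}^{k},\qquad \phi_k(s)=[s]_{-(\kappa-1)k}^{2k},\qquad \chi_k(t)=[t]_{-4k}^{4k}.$$

**Lemma 1.**

(a) For $\kappa\ge3$ and all $u,v$, we have $\psi_k(u)+\psi_k(v)\le\phi_k(u+v)$.

(b) For $\kappa=11$ there is a bounded continuous function $h_k$ such that, for all real $\rho,t$ and all $d\in\{-1,0,1\}$,
$$\phi_k(\rho+td)\le h_k(\rho,t)+\chi_k(t)\,d\le-\phi_k(-\rho-td).$$

**Proof.** We drop the subscript $k$.

(a) If $u,v\ge-\kappa k$, the left side is at most $\min(u+v,2k)\le\phi(u+v)$. Otherwise it is at most $-\kappa k+k$, which is the minimum of $\phi$.

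(b) Here $\phi(s)=[s]_{-10k}^{2k}$. Put $\bar\phi(s)=-\phi(-s)=[s]_{-2k}^{10k}$. We claim that for all $s$ and all $u\ge0$,
$$\phi(s+u)-\bar\phi(s)\le\min(u,4k),\qquad \bar\phi(s+u)-\phi(s)\ge\min(u,8k). \tag{4}$$
The first inequality holds because $\phi$ is 1-Lipschitz, $\phi\le\bar\phi$, $\phi\le2k$ and $\bar\phi\ge-2k$. For the second, the left side is at least $8k$ if $s+u\ge10k$ or $s\le-10k$. In the remaining case $\bar\phi(s+u)\ge s+u$ and $\phi(s)\le s$.

For $t\ge0$ and $j\in\{0,1,2\}$ we have $\min(jt,4k)\le j\chi(t)\le\min(jt,8k)$. Take $d,d'\in\{-1,0,1\}$ and $u=|d-d'|t$. The first inequality in (4) when $d\ge d'$, and the second when $d<d'$, give
$$\phi(\rho+td)-\chi(t)d\le\bar\phi(\rho+td')-\chi(t)d'.$$
Changing the signs of $t,d,d'$ extends this to $t<0$. Therefore
$$h(\rho,t)=\max_{d\in\{-1,0,1\}}\{\phi(\rho+td)-\chi(t)d\}$$
has the required properties. $\Box$

It is essential in (b) that the coefficient of $d$ does not involve $\rho$, because (IV-A3) allows the mediator to depend on the direct effect.

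We now define the statistic. Set aside $N-n\ge0$ pilot subjects in advance and label the others $1,\dots,n$. Let $\mathcal F$ consist of the pilot data and $\mathbf X_1,\dots,\mathbf X_n$. Using only $\mathcal F$, choose $K>0$, a function $g$, a constant $c$ and weights $w_i$ with $\sum_{i=1}^n w_i=0$. Put
$$Z_i=w_i(R_i-q),\qquad e_i(b)=Y_i-bM_i-g(\mathbf X_i)-cR_i,$$
$$V_i^{\pm}(b)=|Z_i|\,\psi_{K_b}\{\pm\,\mathrm{sgn}(Z_i)\,e_i(b)\}.$$
Without winsorization, $\sum_iV_i^\pm(b)$ would be $\pm\sum_iZ_ie_i(b)$, the numerator of the Anderson and Rubin (1949) statistic. The adjustments $g$ and $c$ need not be correct. In (2), $K$ is held fixed at its chosen value.

**Proposition 2.** In Case C or Case B, if $b$ is a center, then $\sum_{i=1}^nE\{V_i^\pm(b)\mid\mathcal F\}\le0$ for both signs.

**Proof.** Condition on $\mathcal F$ and put $k=K_b$. Let $e_i^{(r)}$ be the value that $e_i(b)$ takes if $R_i=r$. By (1),
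$$\Delta_i:=e_i^{(1)}-e_i^{(0)}=\rho_i+t_iD_i,\qquad\text{where }\rho_i=\theta_{R_i}-c,\quad t_i=\theta_{M_i}-b.$$
We first find bounded variables $L_i$ and a constant $\ell$ such that
$$\phi_k(\Delta_i)\le L_i\le-\phi_k(-\Delta_i),\qquad E(L_i\mid\mathcal F)=\ell\quad\text{for all } i. \tag{5}$$

In Case C, $t_i=0$ and $\phi_k$ is odd. So $L_i=\phi_k(\rho_i)$ satisfies (5) by (AA-1).

In Case B, take $L_i=h_k(\rho_i,t_i)+\chi_k(t_i)D_i$. The inequalities in (5) are Lemma 1(b). By (AA-1), the conditional mean of the first term does not depend on $i$. By (IV-A3) and randomization, each $M_i^{(r)}$ is independent of $\theta_{M_i}$ given $\mathbf X_i$. Using (AA-1) again, the second term has conditional mean $H(b)\delta(\mathbf X_i)=0$. This proves (5).

Now let $s_i=\mathrm{sgn}(w_i)$. Averaging over $R_i$, and then using Lemma 1(a) and (5), we get
$$
\begin{aligned}
E\{V_i^+(b)\mid\mathcal F\}&=q(1-q)|w_i|\,E\{\psi_k(s_ie_i^{(1)})+\psi_k(-s_ie_i^{(0)})\mid\mathcal F\}\\
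&\le q(1-q)|w_i|\,E\{\phi_k(s_i\Delta_i)\mid\mathcal F\}\\
&\le q(1-q)\,w_i\,E(L_i\mid\mathcal F).
\end{aligned}\tag{6}
$$
The last expression sums to zero over $i$. For $V_i^-$, replace $w_i$ by $-w_i$. $\Box$

The variables $V_i^\pm$ are bounded, so a normal approximation with an explicit error term gives a valid test, as in Romano and Wolf (2000). Fix $0<\eta<\alpha/4$ and let $z=\Phi^{-1}(1-\alpha/2+2\eta)$.

**Lemma 2.** Let $V_1,\dots,V_n$ be independent with $|V_i|\le B$, and let $S=(\sum_iV_i^2)^{1/2}$. Then
$$P\Big\{\sum_i(V_i-EV_i)>zS+(z+2)B/\eta\Big\}\le\alpha/2 .$$

**Proof.** Let $T=\sum_i(V_i-EV_i)$, $\sigma^2=\mathrm{Var}(T)$ and $v^2=E(S^2)\ge\sigma^2$. We may assume $\sigma>0$. The mean central limit theorem of Goldstein (2010), for independent summands with finite third moments, states that
$$\int|P(T\le y)-\Phi(y/\sigma)|\,dy\le\sigma^{-2}\sum_iE|V_i-EV_i|^3 .$$
The right side is at most $2B$. Restricting the integral to $[z\sigma,z\sigma+2B/\eta]$ gives
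$$P(T>z\sigma+2B/\eta)\le1-\Phi(z)+\eta=\alpha/2-\eta .$$

Next, $\mathrm{Var}(S^2)\le\sum_iEV_i^4\le B^2v^2$. If $S<v-B\eta^{-1/2}$, then $v^2-S^2>vB\eta^{-1/2}$, which has probability at most $\eta$ by Chebyshev's inequality. Outside the two exceptional events,
$$T\le zS+zB\eta^{-1/2}+2B/\eta\le zS+(z+2)B/\eta.\qquad\Box$$

Let $S^\pm(b)=\{\sum_iV_i^\pm(b)^2\}^{1/2}$. Our confidence set $\mathcal C$ consists of those $b$ for which
$$\sum_{i=1}^nV_i^\pm(b)\le z\,S^\pm(b)+\frac{(z+2)\,\kappa K_b\max_i|w_i|}{\eta}\qquad\text{for both signs.} \tag{7}$$

**Proposition 3.** For every sample size and every choice of $K,g,c,w$ as above, the following hold conditionally on $\mathcal F$. In Case C, $\mathcal C$ contains $\theta_M$ with probability at least $1-\alpha$. In Case B, each center belongs to $\mathcal C$ with probability at least $1-\alpha$.

**Proof.** Given $\mathcal F$ and a sign, the $V_i^\pm(b)$ are independent and bounded in absolute value by $\kappa K_b\max_i|w_i|$. Apply Proposition 2 and Lemma 2 to each sign. $\Box$

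Proposition 3 does not use (IV-A1), so it holds for weak and for irrelevant instruments.

The constants in (7) are conservative in small samples, and Proposition 2 can be combined with other tests. For example, let $\lambda>0$ depend only on $\mathcal F$ and satisfy $\lambda\kappa K_b\max_i|w_i|\le1$. At a center, the product $\prod_i\{1+\lambda V_i^\pm(b)\}$ is nonnegative with conditional mean at most $\exp\{\lambda\sum_iE(V_i^\pm\mid\mathcal F)\}\le1$. Rejecting when either product reaches $2/\alpha$ is therefore valid. This is a betting test of the kind studied by Waudby-Smith and Ramdas (2024).

### 5.1 Comparison with Two Stage Least Squares

Let the pilot size tend to infinity while $n/N\to1$. Run two stage least squares on the pilot subjects. Take $g$ to be the fitted intercept and covariate terms, and $c$ the fitted coefficient on $R$. Take $w_i=\tilde{\boldsymbol\gamma}^T(\mathbf X_i-\bar{\mathbf X})$, where $\tilde{\boldsymbol\gamma}$ is the pilot first stage coefficient on $R\mathbf X$ and $\bar{\mathbf X}$ is the mean of $\mathbf X_1,\dots,\mathbf X_n$. Set these to zero if the pilot fit is undefined. Finally, take $K=\sqrt n/(\log n)^2$ and $\eta=\alpha/(5\log n)$.

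**Proposition 4.** Suppose that Case C or Case B holds with a binary mediator, that (IV-A1) holds, and that $\mathbf X$ is bounded with nonsingular covariance. Suppose also that $E|Y|^p$ and $E|\theta_{M_i}|^p$ are finite for some $p>2$. Let $\hat\theta_M$ be the two stage least squares estimate from all $N$ subjects, with asymptotic (sandwich) variance $\sigma^2/N$. With probability tending to one, $\mathcal C$ is an interval, and its endpoints are
$$\hat\theta_M\pm\Phi^{-1}(1-\alpha/2)\,\sigma N^{-1/2}+o_P(N^{-1/2}).$$
Moreover, every center is within $o(N^{-1/2})$ of $\theta_M$.

**Proof.** The last claim follows from (3), whose right side is $O(K^{1-p})$.

Let $\boldsymbol\mu=E\mathbf X$, let $\boldsymbol\gamma\neq\mathbf 0$ be the population first stage coefficient on $R\mathbf X$, and put
$$Z_i^*=\boldsymbol\gamma^T(\mathbf X_i-\boldsymbol\mu)(R_i-q),\qquad J=E(Z^*M)=E(Z^{*2})>0 .$$
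Let $\varepsilon$ be the residual from the population regression of $Y-\theta_MM$ on $(1,\mathbf X,R)$. The vector $(\mathbf X-\boldsymbol\mu)(R-q)$ is orthogonal to $(1,\mathbf X,R)$ by randomization. It is also orthogonal to $\varepsilon$, since (AA-1) and (IV-A3) give
$$E\{(\mathbf X-\boldsymbol\mu)(R-q)(Y-\theta_MM)\}=q(1-q)E[(\mathbf X_i-\boldsymbol\mu)\{\theta_{R_i}+(\theta_{M_i}-\theta_M)D_i\}]=\mathbf 0 .$$
Standard IV theory (Wooldridge, 2002, Ch. 5) now shows that the pilot estimates are consistent and that
$$\hat\theta_M-\theta_M=\frac1{NJ}\sum_{i=1}^NZ_i^*\varepsilon_i+o_P(N^{-1/2}),\qquad\sigma^2=\frac{E(Z^{*2}\varepsilon^2)}{J^2}. \tag{8}$$

We have $\max_i|Y_i-g(\mathbf X_i)-cR_i|=O_P(n^{1/p})$. So with probability tending to one, $|e_i(b)|\le K_b$ for all $i$ and all $b$, and nothing is winsorized. On this event, writing $u=b-\theta_M$, condition (7) becomes
$$|T_n-uJ_n|\le r_n(u).$$
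Here $T_n=n^{-1}\sum_iZ_ie_i(\theta_M)$, $J_n=n^{-1}\sum_iZ_iM_i=J+o_P(1)$, and $r_n(u)$ is the right side of (7) divided by $n$.

The difference $e_i(\theta_M)-\varepsilon_i$ is a linear function of $(1,\mathbf X_i,R_i)$ with $o_P(1)$ coefficients. By the orthogonality above, the sample means of $(\mathbf X_i-\boldsymbol\mu)(R_i-q)$ times each of $\varepsilon_i,1,\mathbf X_i,R_i$ are $O_P(n^{-1/2})$. Also $\bar{\mathbf X}-\boldsymbol\mu=O_P(n^{-1/2})$ and $n^{-1}\sum_i(R_i-q)e_i(\theta_M)=o_P(1)$. Hence
$$T_n=n^{-1}\sum_{i=1}^nZ_i^*\varepsilon_i+o_P(n^{-1/2}).$$

The function $r_n$ is nonnegative and has Lipschitz constant $O_P(n^{-1/2})$. Since $K/(n\eta)=o(n^{-1/2})$,
$$r_n(0)=\Phi^{-1}(1-\alpha/2)J\sigma n^{-1/2}+o_P(n^{-1/2}).$$
With probability tending to one, the functions $uJ_n-T_n\pm r_n(u)$ increase with slope at least $J/2$. The set is then an interval whose endpoints satisfy $u_\pm J_n=T_n\pm r_n(u_\pm)$. Thus $u_\pm=\{T_n\pm r_n(0)\}/\{J+o_P(1)\}$. Comparing with (8) and using $n/N\to1$ completes the proof. $\Box$

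### 5.2 Heavy-Tailed Outcomes

For outcomes such as medical costs, the number of finite moments is unknown. In this subsection we fix $\eta$ and a function $f$ with $|f|\le1$, and take $g=0$, $c=0$ and $w_i=f(\mathbf X_i)-n^{-1}\sum_{j\le n}f(\mathbf X_j)$. Fix $0<d_0\le1/4$. Let $\mathcal P_p$ be the class of distributions with a binary mediator, $E|Y|^p\le1$ and $|\mathrm{Cov}\{f(\mathbf X),\delta(\mathbf X)\}|\ge d_0$.

**Proposition 5.** Use $\lfloor N/2\rfloor$ pilot subjects, and let $K$ be the larger of $\sqrt N$ and the largest pilot value of $|Y|$. For every $1<p\le2$, the diameter of $\mathcal C$ is $O_P(N^{1/p-1})$, uniformly over $\mathcal P_p$.

**Proof.** Let $Y_i'=Y_i1(|Y_i|\le K)$ and let $\nu$ be the number of $i\le n$ with $|Y_i|>K$. Put
$$Q=\Big(\sum_{i\le n}|Y_i|^p\Big)^{1/p},\qquad J_n=\frac1n\sum_iZ_iM_i,\qquad\tilde b=\frac{\sum_iZ_iY_i'}{nJ_n}.$$
If $|Y_i|\le K$, then $V_i^\pm(b)=\pm Z_i(Y_i'-bM_i)$. Otherwise the two sides differ by at most $2(\kappa+1)K_b$. Since $|\psi_k(u)|\le|u|$ and $p\le2$, we also have $S^\pm(b)\le2Q+2|b|\sqrt n$. So every $b\in\mathcal C$ satisfies
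$$n|J_n|\,|b-\tilde b|\le C_0\{(\nu+1)(K+|b|)+Q+|b|\sqrt n\}, \tag{9}$$
where $C_0$ depends only on $\alpha,\eta,\kappa$.

The following bounds are uniform over $\mathcal P_p$. By exchangeability, $E\nu\le n/(\lfloor N/2\rfloor+1)\le1$. By Markov's inequality, $K$ and $Q$ are $O_P(N^{1/p})$. By Chebyshev's inequality, $|J_n|\ge q(1-q)d_0/2$ with probability tending to one, and hence $\tilde b=O_P(1)$.

Substitute $|b|\le|\tilde b|+|b-\tilde b|$ in (9). The coefficient of $|b-\tilde b|$ on the right is $O_P(\sqrt n)$ and can be absorbed on the left. This gives $\sup_{b\in\mathcal C}|b-\tilde b|=O_P(N^{1/p-1})$. $\Box$

This procedure does not use $p$, and by Proposition 3 its coverage does not rely on any moment bound. To show that its rate is optimal, we use the *two-stratum design*: $X$ is Bernoulli$(1/2)$, $q=1/2$, $M^{(r)}=rX$ and $f(x)=x$. Here $\mathrm{Cov}\{f(X),\delta(X)\}=1/4$.

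**Lemma 3.** Let $W_{rx}$, for $r,x\in\{0,1\}$, be random variables with $W_{11}-W_{01}-W_{10}+W_{00}=b$ almost surely. In the two-stratum design there is a Case C model with $\theta_M=b$ in which $Y$ given $(R,X)=(r,x)$ is distributed as $W_{rx}$.

**Proof.** Take $X$ independent of the $W$'s. Set $Y^{(0,0)}=W_{0X}$, $\theta_{R_i}=W_{10}-W_{00}$ and $\theta_{M_i}=b$. Then (1) gives $Y=W_{RX}$. $\Box$

Distributions that can be coupled to have a constant sum are called *jointly mixable*. Lemma 3 lets us use results about them.

**Proposition 6.** Let $1<p\le2$ and $0<\zeta<1$. There is a constant $c_1>0$ with the following property for every $N$. In the two-stratum design, any confidence set valid in Case C has diameter at least $c_1N^{1/p-1}$ with probability at least $1-2\alpha-\zeta$, under some Case C distribution in $\mathcal P_p$.

**Proof.** We truncate Example 2.6 of Puccetti et al. (2019). Let $P(G=j)=2^{-j-1}$ for $j\ge0$, and let $\xi$ be an independent Bernoulli$(1/2)$ variable. The triples
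$$(2^G,\;2^G,\;-2^{G+1})\qquad\text{and}\qquad\big(\xi2^{G+1}+1-\xi,\;(1-\xi)2^{G+1}+\xi,\;-2^{G+1}\big)$$
have the same one-dimensional marginals, but their sums are $0$ and $1$.

Let $j_0$ be the least integer with $N2^{1-j_0}\le\zeta$. On the event $G\ge j_0$, replace the triples by $(0,0,0)$ and $(1,0,0)$ respectively. The sums are unchanged. Corresponding marginals now differ by at most $2^{1-j_0}$ in total variation, and each has $p$th absolute moment at most
$$A=1+\sum_{j=1}^{j_0}2^{j(p-1)}.$$
Since $2^{j_0}<4N/\zeta$, the number $a=A^{-1/p}$ is at least $c_1N^{1/p-1}$, with $c_1$ depending only on $p$ and $\zeta$.

Apply Lemma 3 with $W_{10}=0$ and $(W_{11},W_{00},-W_{01})$ equal to $a$ times either triple. This gives two Case C models in $\mathcal P_p$, with $\theta_M=0$ and $\theta_M=a$. Their samples differ by at most $\zeta$ in total variation. Under the first model, a valid set therefore contains both $0$ and $a$ with probability at least $1-2\alpha-\zeta$. $\Box$

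When the outcome has no mean, the mediator effect need not be identified. The next result finds the identified set in one such example, and shows that the ratio $\kappa=3$ cannot be lowered.

**Proposition 7.** In the two-stratum design, suppose that $Y$ is standard Cauchy given each value of $(R,X)$.

(a) The values of $\theta_M$ compatible with this distribution in Case C are exactly those with $|\theta_M|\le(4/\pi)\log3$.

(b) Compute $\mathcal C$ with no pilot, $K=\sqrt N$ and any $\kappa\in[1,3]$. For every $\zeta>0$, with probability tending to one, all $b\in\mathcal C$ satisfy $|b|\le(4/\pi)\log\kappa+\zeta$.

In particular, for $1\le\kappa<3$ the coverage tends to zero under some Case C model. This includes ordinary symmetric winsorization, $\kappa=1$.

**Proof.** We begin with (b). Let $\nu$ be the number of subjects with $|Y_i|>K$, so that $\nu=o_P(n)$. For all $i$ we have $|V_i^\pm(b)-V_i^\pm(0)|\le3|b|$, and when $|Y_i|\le K$ we have $V_i^\pm(b)-V_i^\pm(0)=\mp bZ_iM_i$. Also $n^{-1}\sum_iZ_iM_i\to1/16$ and $n^{-1}\sum_i|Z_i|\to1/4$ in probability.

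The outcomes are symmetric and independent of the $Z_i$, and
$$E\psi_K(Y)=-\int_K^{\kappa K}P(Y>y)\,dy\to-\frac{\log\kappa}{\pi},\qquad E\psi_K(Y)^2=O(K).$$
Therefore, uniformly in $b$,
$$\frac1n\sum_iV_i^\pm(b)=-\frac{\log\kappa}{4\pi}\mp\frac b{16}+o_P(1)(1+|b|).$$
Since $S^\pm(b)\le O_P(\sqrt{nK})+3|b|\sqrt n$, the right side of (7) divided by $n$ is $o_P(1)(1+|b|)$. Choosing the sign for which $\mp b=|b|$ proves (b).

For (a), Theorem 4.2 of Puccetti et al. (2019) states that $j\ge2$ standard Cauchy variables can be coupled to have constant sum $b$ if and only if $|b|\le j\log(j-1)/\pi$. Take $j=4$. By symmetry of the Cauchy distribution and Lemma 3, every $b$ with $|b|\le(4/\pi)\log3$ is compatible. Conversely, by Proposition 3 a compatible value is covered with probability at least $1-\alpha$ when $\kappa=3$. Part (b) then excludes all other values. $\Box$

## 6. Sensitivity Analysis

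Small (2011) lets the mean effects change linearly with the covariates, with slopes $\boldsymbol\tau_R$ and $\boldsymbol\tau_M$. The distributional version of his model says that Case C or Case B holds for the adjusted effects
$$\theta_{R_i}-\boldsymbol\tau_R^T(\mathbf X_i-\mathbf x_0),\qquad\theta_{M_i}-\boldsymbol\tau_M^T(\mathbf X_i-\mathbf x_0),$$
where $\mathbf x_0$ is a fixed reference value. For given slopes, Proposition 3 applies to the adjusted outcome $Y_i-(R_i\boldsymbol\tau_R+M_i\boldsymbol\tau_M)^T(\mathbf X_i-\mathbf x_0)$, which follows (1) with these effects.

Because our statistic is bounded, we can also allow a fraction of subjects to violate the assumptions by any amount. Let $I_i$ be an unobserved baseline indicator of these subjects, with $R_i$ independent of $I_i$ jointly with the covariates and potential outcomes and mediators.

**Proposition 8.** Suppose that $P(I_i=1\mid\mathbf X_i)\le\omega<1$, and that Case C or Case B holds conditionally on $I_i=0$. Define centers using the distribution of $\theta_{M_i}$ given $I_i=0$. Then Proposition 3 remains true if
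$$2\omega(\kappa-1)K_b\,q(1-q)\sum_{i=1}^n|w_i| \tag{10}$$
is added to the right side of (7).

**Proof.** Let $b$ be a center and $k=K_b$. When $I_i=0$, define $L_i$ as in the proof of Proposition 2. When $I_i=1$, set $L_i=[\Delta_i]_{-2k}^{2k}$. The inequalities in (5) then hold for all subjects, so (6) holds and $|L_i|\le(\kappa-1)k$.

As before, $E(L_i\mid\mathcal F,I_i=0)$ is a constant $\ell$. Hence $|E(L_i\mid\mathcal F)-\ell|\le2\omega(\kappa-1)k$. Summing (6) and its counterpart for $V_i^-$ shows that $\sum_iE\{V_i^\pm(b)\mid\mathcal F\}$ is at most (10). Apply Lemma 2. $\Box$

An investigator can report the largest $\omega$ at which zero is still excluded.

## 7. Discussion

Assumptions (IV-A2) and (AA-1) lead to the same estimator but have very different consequences for inference. With unrestricted tails, the first permits no informative confidence set, even for a constant mediator effect. The second permits a set that is valid at every sample size and, under the conditions of Proposition 4, is asymptotically the usual interval.

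Taking $b=0$ in Case C gives a finite-sample test of the hypothesis that the mediator affects no one. It assumes only that the distribution of direct effects does not depend on the covariates. Since this test does not use the mediator, it also serves in any trial randomized as in Section 2 as a test that individual treatment effects are independent of the covariates.

Several limitations remain. We have not treated a continuous mediator with varying effects, or inference for the direct effect. We have shown that $\kappa=3$ is the smallest usable ratio in Case C, but we do not claim that $\kappa=11$ is the smallest in Case B. Finally, the upper bounds on length are asymptotic and use different tunings, and we have not evaluated the method on data. At a sample size like that of PROSPECT, one would want to pair Proposition 2 with a test that has better constants than (7).
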